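# A Short Proof of Asymptotic Normality, with the Exact Bias Condition, for Well-Conditioned Sparse Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Wang, and Lin stated that a group SCAD series estimator of the linear coefficient in a sparse additive partially linear model is asymptotically normal. We give a short treatment of this theorem for a fixed number of components, under the eigenvalue, basis, and tuning conditions on which their proof relies. One directional derivative gives the convergence rate and leads to the identification of every local minimizer with the oracle least squares estimator. One projection then reduces the limit law to the classical central limit theorem. The printed theorem is false without a bias condition, as an example shows. For homoscedastic errors, we prove that its conclusion always holds after subtracting an explicit bias, and that it holds as printed exactly when this bias is $o_p(n^{-1/2})$.

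## 1. Introduction

The starting point of Zeng, Wang, and Lin [1] is the partially linear model

$$Y=\beta_0^TX+\gamma^TZ+f(U)+\varepsilon, \tag{1}$$

in which $\beta_0\in\mathbb R^p$ is to be estimated and $\gamma$ is a nuisance parameter. They replace $\gamma^TZ$ by a sum of functions of independent components $W_1,\dots,W_K$ of $Z$. With $W_0=U$, $g_0=f$, and $W=(W_0,\dots,W_K)$, their theorems concern the adjusted model

$$Y=\beta_0^TX+\sum_{j=0}^{K}g_j(W_j)+\zeta,\qquad E(\zeta\mid X,W)=0. \tag{2}$$

The functions are expanded in orthonormal series and selected by a group SCAD penalty. The main result, Theorem 4 of [1], asserts for homoscedastic errors that

$$\sqrt n\,(\widehat\beta-\beta_0)\xrightarrow{\mathscr D}N(0,\Sigma^{-1}), \tag{3}$$

with $\Sigma$ as in Section 2.3. It rests on a rate theorem and a selection theorem.

Our aim is a short proof of this whole chain. The statement first needs a correction, because (3) does not follow from the printed hypotheses (C1)–(C6) of [1]. There are two issues.

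First, the proof in [1] uses more than the theorem lists: a lower eigenvalue bound for the design, a bound on the basis, a series length of exact order $n^{1/(2r+1)}$ for smoothness $r$, and the tuning conditions of the selection theorem. We make these assumptions explicit.

Second, that proof discards a bias term which can diverge even under these assumptions. We keep the term and show that its negligibility is necessary and sufficient for (3). Thus, under the assumptions used in [1], we obtain (3) whenever it is true, for every $r>0$.

The argument of [1] follows Fan and Li [2] and Zhao and Xue [3]. It locates one local minimizer inside a shrinking ball, expands the penalty by Taylor's formula, and eliminates two nuisance blocks from three estimating equations. Another available route combines an oracle theorem with a limit theorem for series regression. Oracle theorems are given by Kim and Kwon [4], Huang et al. [5], and Loh and Wainwright [6]. The last of these uses a primal–dual construction and requires the curvature of the loss to exceed the concavity of the penalty, which is not assumed here. Limit theorems are given by Donald and Newey [7], by Li [8] for additive models, and by Cattaneo et al. [9] for many regressors.

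Our proof uses none of these theorems. It needs no shrinking ball, Taylor expansion, dual certificate, convexity of the criterion, or central limit theorem for arrays. A single inequality, (A.3) below, is applied twice and controls all local minimizers at once. A single projection bound, (A.6), controls the information matrix, the noise term, and the bias.

The ingredients have precedents. Testing stationarity in the direction of the true parameter is used by Loh and Wainwright [10], and the gradient test for zero coefficients comes from [2]. Partialling out is due to Frisch and Waugh [11] and underlies [7–9], with the additive projection appearing in [8]. The product form of the bias is known from [7] and Newey [12]. The use of matrix concentration for series designs follows Belloni et al. [13].

Section 2 defines the estimator and states the results. Section 3 gives two counterexamples, and Section 4 comments on the scope. The conditions and all proofs of the results in Section 2 are in the appendix.

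## 2. The Estimator for the Parameter of Interest

We observe $n$ independent copies of $(Y,X,W)$ from (2). Their distribution, and hence $p$ and $K$, is fixed. Write $P_n$ for the sample mean and $\|\cdot\|$ for the Euclidean or Frobenius norm. Put $\|A\|_2^2=E\|A\|^2$ and $\|A\|_n^2=P_n\|A\|^2$.

### 2.1. Series Approximation

Number the components so that $g_1,\dots,g_s$ are nonzero and $g_{s+1}=\dots=g_K=0$. As in [1], assume that for some $r>0$,

$$g_j=\sum_{k\ge1}\theta^*_{jk}\Psi_{jk},\qquad \sum_{k\ge1}k^{2r}(\theta^*_{jk})^2<\infty,$$

where $\{\Psi_{jk}(W_j)\}_{k\ge1}$ is orthonormal in $L^2$ for each $j$. Let $\Psi_j$ and $\theta_j^*$ collect the first $L$ functions and coefficients. Throughout,

$$L\asymp n^{1/(2r+1)},\qquad \delta=n^{-r/(2r+1)}\asymp L^{-r}\asymp\sqrt{L/n},\qquad \xi=\max_j\sup_t\|\Psi_j(t)\|.$$

For uniformly bounded bases, $\xi\asymp\sqrt L$.

Stack the regressors as $D=(X,\Psi_0,\dots,\Psi_K)$ and the true coefficients as $w^*=(\beta_0,\theta_0^*,\dots,\theta_K^*)$. Then

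$$Y=w^{*T}D+R+\zeta,\qquad R=\sum_{j=0}^s\sum_{k>L}\theta^*_{jk}\Psi_{jk},\qquad \|R\|_2=o(\delta), \tag{4}$$

because $\sum_{k>L}(\theta^*_{jk})^2\le L^{-2r}\sum_{k>L}k^{2r}(\theta^*_{jk})^2=o(L^{-2r})$.

### 2.2. Penalized Least Squares

For $w=(\beta,\theta_0,\dots,\theta_K)$, the criterion [1, (10)], divided by $n$, is

$$F(w)=P_n(Y-w^TD)^2+\sum_{j=1}^Kp_{\lambda_j}(\|\theta_j\|).$$

Here $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t\ge0$, with $a>2$ fixed. In particular,

$$0\le p'_\lambda\le\lambda,\qquad p'_\lambda=\lambda\ \text{ on }[0,\lambda],\qquad p'_\lambda=0\ \text{ on }[a\lambda,\infty). \tag{5}$$

Let $\widehat w=(\widehat\beta,\widehat\theta_0,\dots,\widehat\theta_K)$ be **any** local minimizer of $F$, and put $\widehat g_j=\widehat\theta_j^T\Psi_j$. This covers both the global minimizer that defines the estimator in [1] and the local minimizer studied in its proofs. The *oracle estimator* is the unpenalized least squares fit of $Y$ on $X$ and $B=(\Psi_0,\dots,\Psi_s)$, with the other blocks set to zero.

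### 2.3. Asymptotic Properties

Conditions (B1)–(B3) in the appendix are second moment bounds, a lower bound on the eigenvalues of $E(DD^T)$, and $\xi^2\log L=o(n)$. The first two theorems give the rate and the selection property.

**Theorem 1.** *Assume (B1)–(B3) and $\max_j\lambda_j\to0$. Then*

$$\|\widehat\beta-\beta_0\|+\sum_{j=0}^K\|\widehat g_j-g_j\|_2=O_p(\delta).$$

**Theorem 2.** *Assume in addition that $\min_j\lambda_j/\delta\to\infty$. Then, with probability tending to one, the oracle estimator is the unique local minimizer of $F$. In particular, $\widehat g_j=0$ for all $j>s$.*

*Remark 3.* Theorem 1 of [1] does not require $\lambda_j\to0$. It gives the rate $\delta+a_n$ for some local minimizer, where $a_n=\max_{1\le j\le s}p'_{\lambda_j}(\|\theta_j^*\|)$. Under (B1)–(B3), our argument gives this as well, provided $a\lambda_j$ stays bounded away from $\|g_j\|_2$ for $1\le j\le s$; see Section A.5. The excluded point is a jump of $p''_\lambda$, where the expansion [1, (A.7)] is unavailable. The main theorem does not need this extension.

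Let $\mathcal H_L\subset L^2$ be the span of the entries of $B$, and let $\mathcal H$ be the closure of $\bigcup_L\mathcal H_L$. Let $h_L$ and $h$ be the coordinatewise projections of $X$ on these spaces, and put

$$V_L=X-h_L,\qquad V=X-h,\qquad \Sigma_0=E(VV^T).$$

The spaces increase with $L$, so $\|V_L-V\|_2\to0$.

When $E(\zeta^2\mid X,W)=\sigma^2>0$, the matrix in [1, (13)] equals $\sigma^{-2}E(V_LV_L^T)$, since the two blocks projected out there are orthogonal and together span $\mathcal H_L$. This matrix depends on $L$, so $\Sigma$ in (3) means its limit $\Sigma_0/\sigma^2$.

Finally, let $\widehat V$ be the residual from the sample least squares regression of $X$ on $B$. Define

$$d_n=(P_n\widehat V\widehat V^T)^{-1}P_n\widehat VR,\qquad \Delta_L=E\{(h-h_L)R\},$$

with $d_n=0$ if the inverse does not exist. The vector $d_n$ is the bias of the oracle estimator of $\beta_0$ given the covariates.

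**Theorem 4.** *Assume (B1)–(B3), $\max_j\lambda_j\to0$, $\min_j\lambda_j/\delta\to\infty$, and $E(\zeta^2\mid X,W)=\sigma^2>0$. Then $\Sigma$ is invertible, and the following statements hold.*

(i) *For every $r>0$,*

$$\sqrt n\,(\widehat\beta-\beta_0-d_n)\xrightarrow{\mathscr D}N(0,\Sigma^{-1}).$$

(ii) *For every $r>0$, (3) holds if and only if $\sqrt n\,d_n\to0$ in probability.*

(iii) *Suppose also that $\xi=O(L^r)$, which for uniformly bounded bases means $r\ge1/2$. Then (3) holds if and only if $\sqrt n\,\Delta_L\to0$. In particular, it holds if $\|h-h_L\|_2=O(L^{-1/2})$.*

## 3. Counterexamples

In both examples, $U$ and $T$ are uniform on $[0,1]$ and carry the basis $\psi_k(t)=\sqrt2\cos(\pi kt)$, $k\ge1$. We take $f=0$, let $\zeta$ be standard normal and independent of the covariates, and choose the tuning as in Theorem 2.

Both examples arise from (1) by taking the displayed functions of the $W_j$ as coordinates of $Z$. Each $W_j$ with $j\ge1$ is centered and correlated with $X$, so it is retained by the first stage of [1].

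### 3.1. A Model with Divergent Bias

Fix $r\ge1/2$. Let $U$, $T$, and $\eta\sim N(0,1)$ be independent. Take $K=s=1$, $W_1=T-1/2$, and

$$h=\sum_{l\ge0}2^{-l/8}\psi_{2^l}(T),\qquad g_1=\sum_{l\ge0}2^{-l(r+1/8)}\psi_{2^l}(T),\qquad X=h+\eta.$$

Both series converge uniformly, and the Sobolev sum of $g_1$ is $\sum_l2^{-l/4}<\infty$. The function $E(X^2\mid W)=h^2+1$ is continuous and positive, and $E(|X|^3\mid W)$ is bounded. Thus (C1)–(C4) of [1] hold, while (C5) and (C6) follow from (5). Here $V=\eta$ and $\Sigma=1$.

Conditions (B1) and (B3) are immediate. Condition (B2) follows from

$$E(w^TD)^2=\beta^2+\|\theta_0\|^2+\|\beta h+\theta_1^T\Psi_1\|_2^2$$

and $\|\theta_1\|\le\|\beta h+\theta_1^T\Psi_1\|_2+|\beta|\,\|h\|_2$. However,

$$\sqrt n\,\Delta_L=\sqrt n\sum_{2^l>L}2^{-l(r+1/4)}\asymp L^{r+1/2}L^{-r-1/4}\longrightarrow\infty.$$

By Theorem 4(iii), (3) fails for every choice of local minimizer.

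The faulty step in [1] is the claim that the term $I_3$ in its equation (A.31), which is $\sqrt nP_n\widehat VR$, is negligible. The residual $\widehat V$ is orthogonal to the retained basis functions, but $R$ consists of the omitted ones.

### 3.2. A Model without Identifiability

Let $U,T,W_1$ be independent, with $W_1$ uniform on $[-2,-1]\cup[1,2]$, and put $W_2=T-1/2$. For $W_1$, use the bounded orthonormal basis consisting of $\operatorname{sgn}W_1$ followed by $\psi_k(|W_1|)$ and $\operatorname{sgn}(W_1)\psi_k(|W_1|)$, $k\ge1$. Set

$$X=2\operatorname{sgn}W_1+\psi_1(T),\qquad Y=2\operatorname{sgn}W_1+\zeta=X-\psi_1(T)+\zeta.$$

The function $X^2$ is continuous and positive on the support of $W$. Both representations of $Y$ satisfy (C1)–(C6), with one nonzero component and $R=0$. The first has $\beta_0=0$ and $\Sigma=1$, and the second has $\beta_0=1$ and $\Sigma=4$. No estimator can satisfy (3) for both. Hence (B2) cannot simply be deleted, even when there is no approximation error.

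## 4. Some Remarks

The proof separates the roles of the assumptions. The penalty enters through (5), and its treatment is deterministic. The limit law requires only second moments, because the sample residual is compared with one fixed random vector $V$. Compact support, smooth densities, third moments, and independence of the $W_j$ are not used.

We do not claim that (B2) is the weakest possible identifiability condition. When $\xi=O(L^r)$ fails, our criterion for (3) is still exact, but it is expressed through the sample bias $d_n$ and not through the population quantity $\Delta_L$.

## Appendix

## A. Conditions and Proofs

### A.1. Regularity Conditions (B1)–(B3)

Below, $c$ and $C$ denote positive constants independent of $n$.

(B1) $E(\|X\|^2+\zeta^2\mid W)\le C$ and $E\|X\zeta\|^2<\infty$.

(B2) $E(DD^T)\succeq\kappa I$ for some $\kappa>0$ and all $L$.

(B3) $\xi^2\log L=o(n)$.

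The first part of (B1) follows from (C1) and (C3) of [1]. The second part is then automatic for homoscedastic errors, and is used in [1, (A.4)]. Condition (B2) is the nondegeneracy needed after [1, (A.6)], where the quadratic term must dominate in every direction. Condition (B3) holds for uniformly bounded bases and every $r>0$. It is weaker than the bound on the basis invoked in Sections A.3 and A.4 of [1].

For any function $A$ of one observation, possibly depending on $n$, Markov's inequality gives

$$\|A\|_n=O_p(\|A\|_2),\qquad \|P_nA-EA\|=O_p(\|A\|_2/\sqrt n). \tag{A.1}$$

Put $G=P_nDD^T$ and $S=P_nD(\zeta+R)$. We first show that

$$P(cI\preceq G\preceq CI)\to1,\qquad \|S\|=O_p(\delta). \tag{A.2}$$

Each of the $K+2$ diagonal blocks of the positive semidefinite matrix $EG$ has bounded operator norm, so $\kappa I\preceq EG\preceq CI$. It therefore suffices for the first claim that $\|G-EG\|_{\rm op}=o_p(1)$.

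Write $\Psi=(\Psi_0,\dots,\Psi_K)$. The $XX^T$ block of $G-EG$ tends to zero by the law of large numbers. By (A.1), the $X\Psi^T$ block is $O_p(\xi/\sqrt n)$ and the $\Psi\Psi^T$ block is $O_p(\xi\delta)$. This is enough for uniformly bounded bases with $r>1/2$.

In general, use the matrix Bernstein inequality [14, Theorem 1.4] for the last block. For i.i.d. centered symmetric $m\times m$ matrices with $\|A\|_{\rm op}\le M$ and $\|EA^2\|_{\rm op}\le M$, it gives

$$P(\|P_nA\|_{\rm op}\ge t)\le2m\exp\{-nt^2/(3M)\},\qquad 0<t\le1.$$

For $A=\Psi\Psi^T-E\Psi\Psi^T$ we may take $M=C\xi^2$, since $\|\Psi\|^2\le(K+1)\xi^2$ and $EA^2\preceq E(\|\Psi\|^2\Psi\Psi^T)$. With $m=(K+1)L$, the bound tends to zero by (B3).

Finally, $E(D\zeta)=0$ and $E\|D\zeta\|^2=O(L)$, so $\|P_nD\zeta\|=O_p(\delta)$. By Cauchy–Schwarz and (4), $\|P_nDR\|\le\|G\|_{\rm op}^{1/2}\|R\|_n=o_p(\delta)$. This proves (A.2).

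From now on we work on the event $cI\preceq G\preceq CI$. There $F$ is continuous and coercive, so it has a minimizer.

### A.2. Proof for Theorem 1

Put $u=\widehat w-w^*$. By (4), the least squares part of $F(\widehat w)$ is

$$P_n(\zeta+R)^2-2u^TS+u^TGu.$$

Move from $\widehat w$ toward $w^*$ along $\widehat w-tu$. The right derivative of $F$ at $t=0$ is nonnegative. The penalties with $j>s$ cannot increase, because their arguments are $(1-t)\|\widehat\theta_j\|$. The other arguments change at speed at most $\|u\|$. Hence

$$0\le2u^TS-2u^TGu+\|u\|\sum_{j=1}^sp'_{\lambda_j}(\|\widehat\theta_j\|),$$

and therefore

$$c\|u\|\le\|S\|+\frac12\sum_{j=1}^sp'_{\lambda_j}(\|\widehat\theta_j\|). \tag{A.3}$$

Since $p'_{\lambda_j}\le\lambda_j\to0$, this gives $\|u\|=o_p(1)$. For $1\le j\le s$ we have $\|\theta_j^*\|\to\|g_j\|_2>0$, so $\|\widehat\theta_j\|>a\lambda_j$ with probability tending to one. The sum in (A.3) then vanishes, and a second use of (A.3) gives

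$$\|u\|\le\|S\|/c=O_p(\delta). \tag{A.4}$$

These bounds hold simultaneously for all local minimizers. The theorem follows because $\|\widehat g_j-g_j\|_2\le\|u\|+o(\delta)$ by orthonormality. ∎

### A.3. Proof for Theorem 2

Let $j>s$. With probability tending to one, (A.4) gives $\|\widehat\theta_j\|<\lambda_j$. If $\widehat\theta_j\ne0$, the gradient of $F$ in this block exists and vanishes, so by (5),

$$\lambda_j=2\|(Gu-S)_j\|\le2(C/c+1)\|S\|.$$

This event has probability tending to zero, because $\lambda_j/\delta\to\infty$. So, with probability tending to one, every local minimizer has $\widehat\theta_j=0$ for all $j>s$.

The remaining penalties are constant near $\widehat w$, since $\|\widehat\theta_j\|>a\lambda_j$ for $1\le j\le s$. The remaining coordinates therefore solve the normal equations for the regression on $(X,B)$. Their solution is unique because $G\succ0$. ∎

### A.4. Proof for Theorem 4

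For $b\in\mathbb R^p$, we have $b^TV_L=w^TD$ for some $w$ with $\|w\|\ge\|b\|$. Thus (B2) gives $E(V_LV_L^T)\succeq\kappa I$, and hence $\Sigma_0\succeq\kappa I$.

*(i)* By Theorem 2 we may take $\widehat w$ to be the oracle estimator. In the sample inner product, its residual is orthogonal to $\widehat V$, and $\widehat V$ is orthogonal to $B$. So (4) gives

$$(P_n\widehat V\widehat V^T)(\widehat\beta-\beta_0)=P_n\widehat V\zeta+P_n\widehat VR. \tag{A.5}$$

Now $V_L-\widehat V$ is the sample least squares fit of $V_L$ on $B$. Since $P_nBB^T\succeq cI$, $E(BV_L^T)=0$, and $\|BV_L^T\|_2\le C\xi\|X\|_2$, (A.1) yields

$$\|V_L-\widehat V\|_n\le c^{-1/2}\|P_nBV_L^T\|=O_p(\xi/\sqrt n). \tag{A.6}$$

Together with $\|V_L-V\|_2\to0$, this gives $\|\widehat V-V\|_n=o_p(1)$, and hence $P_n\widehat V\widehat V^T\to\Sigma_0$ in probability.

Given the covariates, $\sqrt nP_n(\widehat V-V)\zeta$ has mean squared norm $\sigma^2\|\widehat V-V\|_n^2$, so it is $o_p(1)$. Therefore (A.5) becomes

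$$\sqrt n\,(\widehat\beta-\beta_0-d_n)=N_n+o_p(1),\qquad N_n=\Sigma_0^{-1}\frac1{\sqrt n}\sum_{i=1}^nV_i\zeta_i. \tag{A.7}$$

The vectors $V_i\zeta_i$ are i.i.d. and centered, with covariance $\sigma^2\Sigma_0$. The classical central limit theorem proves (i).

*(ii)* Sufficiency follows from (i). Conversely, suppose that (3) holds. By (A.7), the pairs $(N_n,\sqrt n\,d_n)$ are tight. Let $(N,d)$ be any subsequential limit in distribution. Both $N$ and $N+d$ have law $N(0,\Sigma^{-1})$, so $d$ is square integrable.

Since $d_n$ depends only on the covariates, $E\{N_n\varphi(\sqrt n\,d_n)\}=0$ for every bounded continuous $\varphi$. As $N_n$ is bounded in $L^2$, this identity passes to the limit and gives $E(N\mid d)=0$. Hence

$$E\|d\|^2=E\|N+d\|^2-E\|N\|^2=0.$$

Thus $\sqrt n\,d_n\to0$ in probability.

*(iii)* By (B2) and $\|h_L\|_2\le\|X\|_2$, the coefficient matrix of $h_L$ in the basis $B$ has bounded norm. Hence $\|h_L\|\le C\xi$ pointwise, and (B1) gives $\|V_LR\|_2\le C\xi\|R\|_2$. By (A.6), Cauchy–Schwarz, and (A.1),

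$$\sqrt n\,P_n\widehat VR=\sqrt n\,E(V_LR)+O_p(\xi\|R\|_2).$$

The remainder is $o_p(1)$, because $\xi\delta=O(1)$ and $\|R\|_2=o(\delta)$. Also $R\in\mathcal H$ is orthogonal to $V$, so $E(V_LR)=\Delta_L$. Therefore

$$\sqrt n\,d_n=\{\Sigma_0+o_p(1)\}^{-1}\{\sqrt n\,\Delta_L+o_p(1)\},$$

and the equivalence follows from (ii). Finally, if $\|h-h_L\|_2=O(L^{-1/2})$, then

$$\sqrt n\,\|\Delta_L\|\le\sqrt n\,\|h-h_L\|_2\|R\|_2=o\big(\delta\sqrt{n/L}\big)=o(1).\qquad∎$$

### A.5. Proof for Remark 3

Fix $\rho>0$ with $\big|a\lambda_j-\|g_j\|_2\big|\ge2\rho$ for $1\le j\le s$, and divide the large values of $n$ into two classes.

Suppose first that $a\lambda_j\le\|g_j\|_2-2\rho$ for all these $j$. Minimize $F$ over the ball $\|w-w^*\|\le\rho$. Moving toward $w^*$ stays in the ball, so (A.3) applies, and its sum vanishes by (5). Thus (A.4) holds. With probability tending to one the minimizer is interior, and hence is a local minimizer of $F$.

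Otherwise $a\lambda_j\ge\|\theta_j^*\|+2\rho$ for some $1\le j\le s$. Then $a_n\ge2\rho/a$, and only an $O_p(1)$ bound is required. For a global minimizer, $F(\widehat w)\le F(0)$ gives

$$\sqrt c\,\|\widehat w\|\le\|\widehat w^TD\|_n\le2\|Y\|_n=O_p(1).\qquad∎$$
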